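# A short proof of the rate of convergence for the general bounding operation in geometric branch-and-bound methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Geometric branch-and-bound methods rely on lower bounds which become accurate quickly as the boxes shrink. Schöbel and Scholz constructed a ***general bounding operation*** with any prescribed ***rate of convergence*** $p\ge 2$. Their theorem assumes that the objective function is $p$ times continuously differentiable on a compact set, and that its derivatives of order $p-1$ have bounding operations of rate one at the lower corner of each box. The aim of this paper is to give a simpler proof under the same assumptions. A single induction with the mean value theorem yields both the validity of the bound and its rate, and Taylor's theorem is not used. An example shows that the rate cannot be improved in general.

## 1 Introduction

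Non-convex minimization problems in a few variables are often solved by splitting the feasible area into boxes and discarding those whose lower bound is too large. Hansen et al. (1985) used this approach for planar location problems, and Plastria (1992) extended it to a wider class of objective functions.

Schöbel and Scholz (2010) compared such bounds by their rate of convergence. Their main theorem (Theorem 10 therein) concerns a function which is $p$ times continuously differentiable on a compact set. It turns lower bounds of rate one for the derivatives of order $p-1$, measured at the lower corner of the box, into a lower bound of rate $p$ for the function.

In interval analysis, enclosures of order higher than two go back to Cornelius and Lohner (1984). Bompadre et al. (2013) analyzed the convergence order of Taylor models. Recently, Zhang et al. (2026) presented bivariate range functions of higher order, and Kumar and Bajaj (2026) a cubic underestimator. Expanding at a corner of the box is also an established device, see Araya et al. (2012) and the work of Neumaier and of Lin and Stadtherr credited there.

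Our aim is to prove the theorem of Schöbel and Scholz as simply as possible. Instead of expanding the function, we differentiate the error of its lower estimate. The derivatives of order $p-1$ of the error are nonnegative and at most proportional to the diameter of the box. Each step down in the order preserves the sign and gains one more factor of the diameter. This kind of induction is not new: Bary-Soroker and Leher (2008) used it to bound the Taylor remainder in one variable. The contribution here is to apply it to the error on a box, where it proves the whole theorem at once.

Sect. 2 fixes the notation and Sect. 3 reviews the known arguments. The complete proof is given in Sects. 4.1 and 4.2. The rest of Sect. 4 treats the best constant and scalar functions, and Sect. 5 the number of iterations. We conclude in Sect. 6.

## 2 Notations and basic concepts

**Notation 1** A ***box*** is a set $Y=[\underline y_1,\overline y_1]\times\dots\times[\underline y_n,\overline y_n]\subset\mathbb R^n$. We write $\delta(Y)$ for its Euclidean ***diameter***, $c(Y)$ for its ***center***, and $\ell(Y)=(\underline y_1,\dots,\underline y_n)$ for its ***lower corner***.

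For a vector $\alpha=(\alpha_1,\dots,\alpha_n)$ of nonnegative integers we set
$$|\alpha|=\sum_i\alpha_i,\qquad \alpha!=\prod_i\alpha_i!,\qquad x^\alpha=\prod_i x_i^{\alpha_i},\qquad \partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_n^{\alpha_n}.$$

The following concepts are due to Schöbel and Scholz (2010).

**Definition 2** Let $X\subset\mathbb R^n$ and $f:X\to\mathbb R$. A ***bounding operation*** for $f$ assigns to each box $Y\subset X$ a point $P(Y)\in Y$ and a number $LB(Y)$ with $LB(Y)\le f$ on $Y$. It has the ***rate of convergence*** $p$ if there is a constant $C>0$ such that
$$f(P(Y))-LB(Y)\le C\cdot\delta(Y)^p\quad\text{for all boxes } Y\subset X.$$

Our tool is the mean value theorem. If $v$ is continuously differentiable on a box $Y$ and $x,\ell\in Y$, then there is a $\xi\in Y$ with
$$v(x)-v(\ell)=\sum_{i=1}^n\partial_i v(\xi)\,(x_i-\ell_i). \tag{1}$$
As usual, differentiability on a closed set refers to a neighborhood of it. For a box with interior points, one-sided derivatives at the boundary serve equally well.

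## 3 Discussion of known proofs

Schöbel and Scholz (2010) apply the multivariate Taylor theorem twice. An expansion of order $p-2$ shows that their bound is valid. A second expansion, of order $p-1$, gives the rate after the two resulting sums have been estimated term by term.

The recent results concern different bounds, but they also start from a Taylor remainder. Zhang et al. (2026, Theorem 3) combine Taylor's theorem with a generalization of the theorem of Cornelius and Lohner. Kumar and Bajaj (2026, Lemma 1) derive a remainder estimate for order three by two integrations.

The two expansions of Schöbel and Scholz could be merged into one. The proof would then still rest on the multivariate Taylor formula, which is usually obtained from the scalar Taylor theorem and a multinomial formula for the higher derivatives along a line. The proof below needs neither of these, and it uses no result from the papers above.

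## 4 General bounding operation

### 4.1 Functions vanishing at the lower corner

**Lemma 1** *Let $Y\subset\mathbb R^n$ be a box with $\ell=\ell(Y)$, and let $u$ be $q\ge0$ times continuously differentiable on $Y$. Assume that*
$$\partial^\alpha u(\ell)=0\ \text{ for } |\alpha|<q\qquad\text{and}\qquad 0\le\partial^\alpha u\le b\ \text{ on } Y \text{ for } |\alpha|=q.$$
*Then $0\le u\le b\cdot w^q$ on $Y$, where $w=\sqrt n\,\delta(Y)$.*

*Proof* For $q=0$ this is the assumption. For $q\ge1$, each $\partial_i u$ satisfies the assumptions with $q-1$, so $0\le\partial_i u\le b\,w^{q-1}$ on $Y$ by induction. Since $u(\ell)=0$, for $x\in Y$ equation (1) reads
$$u(x)=\sum_{i=1}^n\partial_i u(\xi)\,(x_i-\ell_i).$$
The factors $x_i-\ell_i$ are nonnegative, and their sum is at most $w$ by the Cauchy–Schwarz inequality. Hence $0\le u(x)\le b\,w^q$. $\square$

### 4.2 The rate of convergence

Let $p\ge2$ and let $Y\subset X$ be a box with $\ell=\ell(Y)$. Given lower bounds $L_\alpha(Y)$ for $\partial^\alpha f$ on $Y$, where $|\alpha|=p-1$, consider the polynomial
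$$m(x)=\sum_{|\alpha|\le p-2}\partial^\alpha f(\ell)\,\frac{(x-\ell)^\alpha}{\alpha!}+\sum_{|\alpha|=p-1}L_\alpha(Y)\,\frac{(x-\ell)^\alpha}{\alpha!}.$$
In other words, $m$ is the polynomial of degree at most $p-1$ with
$$\partial^\alpha m(\ell)=\partial^\alpha f(\ell)\ \text{ for } |\alpha|\le p-2,\qquad \partial^\alpha m\equiv L_\alpha(Y)\ \text{ for } |\alpha|=p-1. \tag{2}$$
The ***general bounding operation*** is given by
$$LB(Y)=\min_{x\in Y}m(x),\qquad P(Y)\in\arg\min_{x\in Y}m(x). \tag{3}$$

**Theorem 2** (Schöbel and Scholz 2010, Theorem 10) *Let $p\ge2$, let $X\subset\mathbb R^n$ be compact, and let $f:X\to\mathbb R$ be $p$ times continuously differentiable. For each $|\alpha|=p-1$, assume that $(L_\alpha(Y),\ell(Y))$ is a bounding operation for $\partial^\alpha f$ with a rate of convergence of 1.*

*Then (3) is a bounding operation for $f$ with a rate of convergence of $p$.*

*Proof* Let $D>0$ be a common constant for the finitely many given bounding operations. Let $K$ be the maximum of $\|\nabla\partial^\alpha f\|_2$ over $X$ and $|\alpha|=p-1$. Fix a box $Y\subset X$ and set $u=f-m$.

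By (2), the derivatives of $u$ of order less than $p-1$ vanish at $\ell$. For $|\alpha|=p-1$ and $x\in Y$ we have
$$0\le\partial^\alpha u(x)=\underbrace{\partial^\alpha f(x)-\partial^\alpha f(\ell)}_{\le K\delta(Y)\text{ by (1)}}+\underbrace{\partial^\alpha f(\ell)-L_\alpha(Y)}_{\le D\delta(Y)}\le (K+D)\,\delta(Y), \tag{4}$$
where the first inequality holds because $L_\alpha(Y)$ is a lower bound. Thus Lemma 1 with $q=p-1$ yields
$$0\le f-m\le C\cdot\delta(Y)^p\ \text{ on } Y,\qquad C=n^{(p-1)/2}(K+D).$$
The left inequality gives $LB(Y)\le f$ on $Y$. The right one, evaluated at $P(Y)$, gives the rate, since $m(P(Y))=LB(Y)$ and $C$ does not depend on $Y$. $\square$

We remark that the derivatives of order $p$ enter only through $K$ in (4). The theorem therefore remains true if $f$ is only $p-1$ times continuously differentiable and its derivatives of order $p-1$ are Lipschitzian on $X$.

### 4.3 The best constant

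Theorem 2 does not ask for a particular constant. If one is wanted, the same induction gives the best one once (1) is replaced by its integral form.

**Theorem 3** *Under the assumptions of Theorem 2, let $D$ be as in its proof and suppose that $|\partial^\beta f|\le M$ on $X$ for all $|\beta|=p$. Then (3) has the rate of convergence $p$ with the constant*
$$C^*=\frac{D\,n^{(p-1)/2}}{(p-1)!}+\frac{M\,n^{p/2}}{p!}.$$

*Proof* Set $u=f-m$ and $s(x)=\sum_i(x_i-\ell_i)$. We claim that for $k=0,\dots,p-1$ and $|\alpha|=p-1-k$,
$$\partial^\alpha u\le D\,\delta(Y)\,\frac{s^k}{k!}+M\,\frac{s^{k+1}}{(k+1)!}\quad\text{on } Y.$$
For $k=0$ this follows as in (4), since (1) bounds the first difference there by $Ms(x)$. For $k\ge1$ we have $\partial^\alpha u(\ell)=0$, so
$$\partial^\alpha u(x)=\int_0^1\sum_{i=1}^n\partial_i\partial^\alpha u\big(\ell+t(x-\ell)\big)\,(x_i-\ell_i)\,dt.$$
Inserting the claim for $k-1$ and using $s(\ell+t(x-\ell))=t\,s(x)$ gives the claim for $k$. Finally, take $k=p-1$ and $x=P(Y)$, and use $0\le s\le\sqrt n\,\delta(Y)$. $\square$

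The next example shows that neither $p$ nor $C^*$ can be improved in general.

*Example 1* Let $D,M>0$, $X=[0,1]^n$, $\sigma(x)=x_1+\dots+x_n$, and $f=M\sigma^p/p!$. For $|\alpha|=p-1$, the function $\partial^\alpha f=M\sigma$ increases in every variable. Hence
$$L_\alpha(Y)=\partial^\alpha f(\ell(Y))-D\,\delta(Y)$$
satisfies the assumptions of Theorem 2 with the constant $D$.

On $Y=[0,h]^n$ with $0<h\le1$, equation (2) gives $m=-D\,\delta(Y)\,\sigma^{p-1}/(p-1)!$. Thus $P(Y)=(h,\dots,h)$, where $\sigma=\sqrt n\,\delta(Y)$, and we obtain
$$f(P(Y))-LB(Y)=C^*\cdot\delta(Y)^p .$$
So no smaller constant is possible, and letting $h\to0$ excludes the rate $p+1$.

### 4.4 Bounding operations for scalar functions

For $n=1$ and odd $p$, Schöbel and Scholz also use the center $c=c(Y)$ in place of the corner, that is,
$$m(x)=\sum_{k=0}^{p-2}f^{(k)}(c)\,\frac{(x-c)^k}{k!}+L(Y)\,\frac{(x-c)^{p-1}}{(p-1)!}. \tag{5}$$
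Lemma 1 covers this variant as well.

**Theorem 4** (Schöbel and Scholz 2010, Theorems 8 and 9) *Let $p\ge3$ be odd, let $X\subset\mathbb R$ be compact, and let $f:X\to\mathbb R$ be $p$ times continuously differentiable. Assume that $(L(Y),c(Y))$ is a bounding operation for $f^{(p-1)}$ with a rate of convergence of 1.*

*Then (3), with $m$ from (5), is a bounding operation for $f$ with a rate of convergence of $p$.*

*Proof* Let $D$ be the constant of the given bounding operation, let $K=\max_X|f^{(p)}|$, and set $u=f-m$. The derivatives of $u$ of order less than $p-1$ vanish at $c$. Moreover, (4) with $c$ in place of $\ell$ gives $0\le u^{(p-1)}\le(K+D)\,\delta(Y)$ on $Y$.

Since $p-1$ is even, Lemma 1 applies to both $t\mapsto u(c+t)$ and $t\mapsto u(c-t)$ on $[0,\delta(Y)/2]$. Hence $0\le f-m\le(K+D)\,\delta(Y)^p$ on $Y$, and we conclude as in Theorem 2. $\square$

## 5 Number of iterations

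For completeness we include the consequence for the algorithm. Let $X$ be a box with $\delta(X)>0$ and let $\varepsilon>0$. The ***big cube small cube*** method starts with the list $\{X\}$ and $UB=f(P(X))$. Each iteration consists of three steps:

1. Replace a listed box with the smallest lower bound by the $2^n$ boxes obtained by halving all its sides.
2. Replace $UB$ by the minimum of $UB$ and the values $f(P(Y))$ for the new boxes $Y$.
3. Delete all boxes $Y$ with $LB(Y)+\varepsilon\ge UB$.

The method stops when the list is empty. The following count is that of Schöbel and Scholz (2010, Theorem 2), arranged so that the last term of their sum is not needed.

**Theorem 5** *Assume a bounding operation with a rate of convergence of $p\ge1$ and constant $C$, and set*
$$z=\max\left\{1,\ \left\lceil\log_2\frac{\delta(X)}{(\varepsilon/C)^{1/p}}\right\rceil\right\}.$$
*Then the method stops after at most $\sum_{k=0}^{z-1}2^{nk}$ iterations, with $UB\le f(x)+\varepsilon$ for all $x\in X$.*

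*Proof* A box $Y$ obtained by $z$ halvings satisfies $C\,\delta(Y)^p\le\varepsilon$. In the iteration which creates it we therefore have
$$UB\le f(P(Y))\le LB(Y)+\varepsilon,$$
and it is deleted. So only boxes obtained by $k<z$ halvings are split, each at most once, and there are at most $2^{nk}$ of them for each $k$.

At the end, every $x\in X$ lies in a deleted box $Y$. Since $UB$ never increases, $UB\le LB(Y)+\varepsilon\le f(x)+\varepsilon$. $\square$

## 6 Conclusions

We proved the theorem of Schöbel and Scholz on the general bounding operation under its original assumptions, in every dimension and for every $p\ge2$. The proof consists of the estimate (4) and the induction in Lemma 1, which together give the validity of the bound and its rate. The same induction yields the best constant in terms of $D$ and $M$, and the centered variant for scalar functions and odd $p$.

The construction itself is unchanged, so evaluating the bound still requires minimizing a polynomial of degree at most $p-1$ over a box.
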